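# LOWERING THE MEAN SQUARE ERROR OF TWO-STEP QUANTILE SMOOTHING BY COMBINING k-NN QUANTILES OF SEVERAL LEVELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The two-step smoother of Yu (1999), a local linear fit to running k-NN quantiles, was designed to match the asymptotic mean square error of local linear check function fitting. We show that the leading constant of this error can be lowered. We work at an interior or boundary point of one covariate, under Lipschitz and moment conditions, with $n^{2/5}\ll k\ll n^{4/5}$. The curvatures of finitely many quantile curves are assumed to lie in a known symmetric convex body. We let the second step combine all these levels, and find the linear combination with the smallest worst-case risk. It improves on the single-level constant if and only if one explicit vector lies outside the body, and the gain can be arbitrarily large. No estimator has asymptotic worst-case risk below 0.8 times the new constant. A nonlinear second step improves on the single-level constant for every body.

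*Key words and phrases:* Boundary behavior, centile curves, k-NN method, local linear kernel smoothing, mean square error, minimax risk, regression quantile.

## 1. Introduction

Growth charts and clinical reference ranges display several conditional quantiles together (Healy, Rasbash and Yang (1988), Cole and Green (1992)), but kernel methods usually estimate each curve separately. Let $q_p(x)$ be the $p$th quantile of $Y$ given $X=x$, $f(\cdot|x)$ the conditional density and $g$ the design density. For local linear fitting with the check function, Fan, Hu and Truong (1994) found the interior asymptotic mean square error

$$AMSE=\tfrac14\mu_2(K)^2q_p''(x)^2h^4+\frac{R(K)\,p(1-p)}{nh\,g(x)f(q_p(x)|x)^2},\tag{1}$$

where $\mu_2(K)=\int u^2K$ and $R(K)=\int K^2$. Yu (1999) proposed to compute the k-NN quantiles of Bhattacharya and Gangopadhyay (1990) over sliding windows and then smooth them by local linear least squares. His Theorem 2 gives this estimator an AMSE of the form (1), with a boundary version, and he describes the result as optimal.

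Later refinements keep the leading variance in (1). Guerre and Sabbah (2012) give bias bounds and Bahadur representations that are uniform in the level. Smoothing in the response direction reduces the variance by a term of lower order (Yu and Jones (1998), and Fernandes, Guerre and Horta (2021) for linear models).

First-order gains are known in related problems. Kai, Li and Zou (2010) and Zhao and Xiao (2014) pool quantile levels in location and location-scale models. Wang, Chen, Lin and Ying (2024) do so when all quantiles are linear in the covariates. For the conditional mean, Young, Shah and Samworth (2026) improve the local polynomial constant by using the error score and a second, wider window. Fitting the gaps between centiles more stiffly than the central curve is also established practice, going back at least to Healy, Rasbash and Yang (1988).

We ask when the other levels lower the error for $q_p(x)$ in a fully nonparametric model, and by how much. Since pointwise comparisons are open to superefficiency (Brown, Low and Zhao (1997)), we compare worst-case risks over a second-order Taylor class, as in Fan (1993). The class is indexed by a convex body $\mathcal C$ of possible curvatures of $J$ quantile curves. Under the conditions of Section 3, let $\mathcal R_0n^{-4/5}$ be the best worst-case risk of a linear second step that uses level $p$ alone. At an interior point this is the minimum of (1) over nonnegative kernels and bandwidths, with $|q_p''|$ at its bound. We find the corresponding constant $\mathcal R$ for all $J$ levels, decide exactly when $\mathcal R<\mathcal R_0$, and show that no estimator goes below $0.8\,\mathcal R$. Strict improvement needs no location-scale structure. A common bound on the curvatures suffices if the hazard rate at some higher level is smaller than at level $p$.

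The convex duality we use follows Sacks and Ylvisaker (1978) and Donoho (1994). The lower bound uses a hardest one-dimensional subfamily, as in Donoho and Liu (1991), and the nonlinear correction adapts Sacks and Strawderman (1982). To our knowledge the constant $\mathcal R$, the criterion for improvement and their attainment in quantile regression are new.

Section 2 defines the estimator, Section 3 contains the theorems and proofs, and Section 4 gives explicit rules and examples.

## 2. The Method

The data are $n$ independent copies of $(X,Y)$, with $X\in[0,1]$. Fix levels $0<\tau_1<\dots<\tau_J<1$, one of which is $p$. Write $\mathbf q(z)=(q_{\tau_1}(z),\dots,q_{\tau_J}(z))^T$, and let $e$ be the coordinate vector with $e^T\mathbf q=q_p$. Put $h=n^{-1/5}$; constant factors in a bandwidth are absorbed into the kernel. The estimation point is one of the following.

- *Interior:* $x=x_0\in(0,1)$, and $D=\mathbb R$.
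- *Boundary:* $x=ch$ with $c\ge0$ fixed, $x_0=0$, and $D=[-c,\infty)$.

Integrals in $u$ are over $D$.

For the first step, relabel the data so that $X_1<\dots<X_n$. For $i\le m=n-k+1$, window $i$ consists of observations $i,\dots,i+k-1$. Let $\xi_i$ be its mean covariate, $\Delta_i=X_{i+k-1}-X_i$ its width, and $u_i=(\xi_i-x)/h$. The $j$th entry of $\eta_i\in\mathbb R^J$ is the $r_j$th smallest response in the window, where $|r_j-k\tau_j|\le1$.

For the second step, take a continuous, compactly supported $K\ge0$ with $K(0)>0$. Let $(\hat a,\hat b)$ minimize $\sum_iK(u_i)|\eta_i-a-bu_i|^2$. Yu's estimator is $e^T\hat a$.

Call $W:D\to\mathbb R^J$ a *kernel vector* if it is continuous, has compact support, and satisfies $\int W=e$ and $\int uW=0$. Our estimator adds a weighted sum of the residuals at all levels:

$$\tilde q_W(x)=e^T\hat a+\frac{\int K}{\sum_iK(u_i)}\sum_{i=1}^mW(u_i)^T(\eta_i-\hat a-\hat bu_i).\tag{2}$$

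We set it to zero if $\sum_iK(u_i)(1,u_i)^T(1,u_i)$ has an eigenvalue below one.

Let $s_l=\int u^lK$ and $K^*(u)=K(u)(s_2-s_1u)/(s_0s_2-s_1^2)$. For $W=K^*e$ the added term vanishes by the normal equations, so Yu's estimator is a special case. In general the entries of $W$ at the other levels integrate to zero and act as control variates. No iteration is needed to compute (2).

## 3. The Model and Asymptotic Mean Square Error

The design density $g$ is fixed, continuous and positive on $[0,1]$. Fix positive constants $\gamma,M,\lambda_1,\dots,\lambda_J$, and a compact interval $I\subset(0,1)$ with the $\tau_j$ in its interior. Let $\mathcal C\subset\mathbb R^J$ be compact, convex and symmetric about zero, with nonempty interior. The class $\mathcal P_n$ consists of the distributions that satisfy the following conditions.

**(C1)** Each conditional distribution function $F(\cdot|z)$ is continuous, and $E(|Y|^\gamma|X=z)\le M$.

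**(C2)** On $I\times[0,1]$ the derivative $\lambda(\tau,z)=\partial q_\tau(z)/\partial\tau$ exists and lies in $[1/M,M]$. Both $q_\tau(z)$ and $\lambda(\tau,z)$ are $M$-Lipschitz in $(\tau,z)$, and $\lambda(\tau_j,x_0)=\lambda_j$.

**(C3)** For some $b\in\mathbb R^J$ and all $z\in[0,1]$,
$$\mathbf q(z)-\mathbf q(x)-(z-x)b\in\tfrac12(z-x)^2\,\mathcal C.$$

Thus $\lambda_j=1/f(q_{\tau_j}(x_0)|x_0)$, and (C3) holds if $\mathbf q''(z)\in\mathcal C$ for all $z$. Fix $Q\in C^\infty[0,1]$ with $Q'>0$ and $Q'(\tau_j)=\lambda_j$. Throughout, $M$ is large enough that $q_\tau(z)=Q(\tau)$ satisfies (C1) and (C2) with $M/2$ in place of $M$. Define

$$\Gamma_{jl}=\min(\tau_j,\tau_l)-\tau_j\tau_l,\qquad\Sigma_{jl}=\frac{\lambda_j\lambda_l\Gamma_{jl}}{g(x_0)},\qquad\sigma^2=e^T\Sigma e,$$

$$L(w)=\max_{v\in\mathcal C}w^Tv,\qquad L=L(e).$$

The letter $C$ denotes constants that are uniform over the class.

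We first study one window, conditionally on the covariates. Let $k\to\infty$, $k\Delta_i^4\to0$ and $\xi_i\to x_0$. Fix $\tau=\tau_j$ and $r=r_j$, and let $\eta$ be the $r$th smallest response. Write $q_l=q_\tau(X_l)$ and $F_l=F(\cdot|X_l)$. Bars denote averages over the window, and $\hat F$ is its empirical distribution function.

By (C2), for $y$ near $q_l$,

$$|F_l(y)-\tau|\le C|y-q_l|,\qquad|y-q_l-\lambda(\tau,X_l)\{F_l(y)-\tau\}|\le C(y-q_l)^2.$$

Both bounds extend to all $y$ because $F_l$ is bounded. Since $q_l-\bar q$ and $\lambda(\tau,X_l)-\lambda(\tau,\xi_i)$ are $O(\Delta_i)$, averaging gives

$$|y-\bar q-\lambda(\tau,\xi_i)\{\bar F(y)-\tau\}|\le C\{(y-\bar q)^2+\Delta_i^2\},\qquad y\in\mathbb R.\tag{3}$$

Take $C_1$ large, $t_0$ small and $C_1(k^{-1}+\Delta_i^2)\le t\le t_0$. By (3), both $\bar F(\bar q+t)-r/k$ and $r/k-\bar F(\bar q-t)$ are at least $t/(2M)$. Hoeffding's inequality then gives

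$$P(|\eta-\bar q|>t)\le2\exp\{-kt^2/(2M^2)\}.$$

For large $k$, and $t$ beyond a suitable constant $t_1$, (C1) gives

$$P(|\eta|>t)\le2^k(Mt^{-\gamma})^{\min(r,k-r+1)}\le2^{-k}(t_1/t)^5.$$

This last bound holds for every window, so $E\eta^2\le C$ always. Also $|\bar q|\le C$ by (C1). Using the bound at $t_0$ for intermediate $t$ and integrating, we obtain $E(\eta-\bar q)^4\le Ck^{-2}$.

For the mean, let $\eta^{(s)}$ be the $s$th smallest response. The response $Y_l$ is among the $s$ smallest exactly when it is below the $s$th smallest of the others. That order statistic is independent of $Y_l$ and lies in $[\eta^{(s)},\eta^{(s+1)}]$. Summing the probabilities over $l$ gives

$$kE\bar F(\eta^{(s)})\le s\le kE\bar F(\eta^{(s+1)}).$$

Taking $s=r$ and $s=r-1$ shows that $|E\bar F(\eta)-\tau|\le2/k$. Hence, by (3), $|E\eta-\bar q|\le C(k^{-1}+\Delta_i^2)$.

For the random part we use the argument of Ghosh (1971). Let $S=k^{-1/2}\sum_l\{\tau-1(Y_l\le q_l)\}$, fix $t$, and put $y=\bar q+tk^{-1/2}$. The variable $k^{1/2}\{\hat F(y)-\tau\}+S$ has mean tending to $t/\lambda_j$, by (3). Its variance is at most $\max_l|F_l(y)-\tau|\to0$. Since $\eta\le y$ means $\hat F(y)\ge r/k$,

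$$k^{1/2}(\eta-\bar q)\le t\quad\Longleftrightarrow\quad\lambda_jS\le t+o_P(1).$$

Both $k^{1/2}(\eta-\bar q)$ and $\lambda_jS$ are tight. Applying the equivalence on a fine finite grid of $t$ shows that their difference tends to zero in probability. Their fourth moments are bounded, so it also tends to zero in mean square. The argument applies along any sequence of windows and distributions, and proves the following.

**Theorem 1.** *Assume (C1) and (C2), and let $k\to\infty$ and $\epsilon_n\to0$. Put $\zeta_{lj}=\lambda_j\{\tau_j-1(Y_l\le q_{\tau_j}(X_l))\}$. Given the covariates, the vectors $\zeta_l$ are independent with mean zero and covariance $g(x_0)\Sigma$, and*

$$\eta_i=\frac1k\sum_{l=i}^{i+k-1}\{\mathbf q(X_l)+\zeta_l\}+\rho_i,\qquad|E\rho_i|\le C(k^{-1}+\Delta_i^2),\qquad E|\rho_i|^2=o(k^{-1}),$$

*uniformly over the distributions and over the windows with $k\Delta_i^4+|\xi_i-x_0|\le\epsilon_n$.*

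From now on assume

$$k/n^{2/5}\to\infty,\qquad k/n^{4/5}\to0.\tag{4}$$

For a kernel vector put

$$B(W)=\tfrac12\int u^2L(W(u))\,du,\qquad V(W)=\int W(u)^T\Sigma W(u)\,du.$$

The expectations in the next theorem are unconditional.

**Theorem 2.** *Assume (4). At interior and boundary points, every kernel vector $W$ has the following properties.*

(i) *For a fixed distribution satisfying (C1) and (C2), with $\mathbf q$ twice continuously differentiable near $x_0$,*

$$n^{4/5}E\{\tilde q_W(x)-q_p(x)\}^2\to\Big\{\tfrac12\int u^2W(u)^T\mathbf q''(x_0)\,du\Big\}^2+V(W).$$

(ii) *In the worst case,*

$$n^{4/5}\sup_{\mathcal P_n}E\{\tilde q_W(x)-q_p(x)\}^2\to B(W)^2+V(W).$$

**Proof of Theorem 2.** The following submodels are needed here and in Theorem 4. Let $\phi_j\in C_c^\infty(0,1)$ equal one near $\tau_j$ and zero near the other levels.

**Lemma.** *Let $\delta(u)=a+bu+\frac12u^2v(u)$, with $v(u)\in\mathcal C$, be Lipschitz and compactly supported on $D$. For large $n$ and all $|\theta|\le1$,*

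$$q_\tau(z)=Q(\tau)+\theta h^2\sum_j\phi_j(\tau)\,\delta_j\{(z-x)/h\}\tag{5}$$

*defines a member of $\mathcal P_n$.*

Indeed, the perturbation changes $q$ and $\lambda$ by $O(h^2)$, and their Lipschitz constants by $O(h)$. It leaves $\lambda(\tau_j,z)$ unchanged. Condition (C3) holds because $\theta v(u)\in\mathcal C$. This proves the lemma.

Let $G$ be the design distribution function, and $E_n$ the event that its empirical version is uniformly within $n^{-1/2}\log n$ of it. The Dvoretzky–Kiefer–Wolfowitz inequality gives $P(E_n^c)\le2e^{-2\log^2n}$ (Massart (1990)).

Write $\tilde q_W=\sum_iw_i^T\eta_i$. The eigenvalue rule ensures $|w_i|\le Cn$, and $E|\eta_i|^2\le C$ for every design. Thus $E_n^c$ contributes $O\{n^4P(E_n^c)\}$ to the risk, which is negligible. We now condition on a design in $E_n$. All error terms are uniform over such designs and over the class.

We have $|X_i-G^{-1}(i/n)|\le Cn^{-1/2}\log n$. By (4), $\Delta=\max_i\Delta_i$ therefore satisfies $\Delta=o(h)$ and $k\Delta^4\to0$. Moreover $u_i=\{G^{-1}(i/n)-x\}/h+o(1)$. For continuous, compactly supported $\varphi$ it follows that

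$$\{nhg(x_0)\}^{-1}\sum_i\varphi(u_i)\to\int\varphi.\tag{6}$$

By (6), the weights of $\hat a$ and $\hat b$ are $O(1/(nh))$, and the total coefficients of $\hat a$ and $\hat b$ in (2) tend to zero. Also, (2) reproduces linear functions. Hence $w_i$ vanishes for $|u_i|$ beyond a constant, and

$$\sum_iw_i=e,\qquad\sum_iu_iw_i=0,\qquad nhg(x_0)w_i=W(u_i)+o(1).\tag{7}$$

Theorem 1 now splits the error into three parts.

*The remainder.* The sum $\sum_iw_i^T\rho_i$ has mean $O(k^{-1}+\Delta^2)=o(h^2)$. Windows at lag $k$ or more are independent, so its variance is at most $2k\sum_i|w_i|^2\,o(k^{-1})=o(1/(nh))=o(h^4)$.

*The linear part.* This is $\sum_l\bar w_l^T\zeta_l$, where $\bar w_l=k^{-1}\sum_{i=l-k+1}^lw_i$ and weights with indices out of range are zero. The $\bar w_l$ are $O(1/(nh))$, and only $O(nh)$ of them are nonzero. Those with $l>m$ vanish for large $n$. For $k\le l\le m$, uniform continuity of $W$ gives $nhg(x_0)\bar w_l=W(u_l)+o(1)$. The $k-1=o(nh)$ initial indices are negligible. By (6), the variance is $h^4\{V(W)+o(1)\}$. By Lindeberg's theorem, the linear parts for finitely many kernel vectors, divided by $h^2$, are jointly asymptotically normal.

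*The bias.* By (C3) and convexity, the average of $\mathbf q(X_l)$ over window $i$ is

$$\mathbf q(x)+hu_ib+\tfrac12h^2\{u_i^2+o(1)\}v_i,\qquad v_i\in\mathcal C.$$

By (7), the bias divided by $h^2$ is

$$\{nhg(x_0)\}^{-1}\sum_i\tfrac12u_i^2W(u_i)^Tv_i+o(1).\tag{8}$$

Its absolute value is at most $B(W)+o(1)$, which gives the upper bound in (ii). In case (i), Taylor's formula gives (8) with $v_i\to\mathbf q''(x_0)$, and (i) follows.

Finally, choose a Lipschitz, compactly supported $v:D\to\mathcal C$ with $\frac12\int u^2W^Tv$ as close to $B(W)$ as desired. A moving average of a step function of maximizers of $W(u)^Tv$ will do. In model (5) with $\theta=1$ and $\delta=u^2v/2$, the normalized bias tends to $\frac12\int u^2W^Tv$. This completes (ii). ∎

We next optimize $W$. Let $\mathcal R$ be the infimum of $B^2+V$ over all kernel vectors, and $\mathcal R_0$ the infimum over those that are scalar functions times $e$. By Theorem 2, Yu's estimator has worst-case constant at least $\mathcal R_0$ for every $K$. Write $\|y\|^2=y^T\Sigma^{-1}y$, and for $a,b\in\mathbb R^J$ define

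$$\Psi(a,b)=\int\min_{v\in\mathcal C}\|a+bu-\tfrac12u^2v\|^2\,du.$$

**Theorem 3.** *At interior and boundary points the following hold.*

(i) *The optimal constant is*

$$\mathcal R=\max_{a,b}\frac{(e^Ta)^2}{1+\Psi(a,b)}.\tag{9}$$

*Take a maximizer with $e^Ta>0$. Let $v_*(u)$ attain the minimum inside $\Psi$, and put*

$$\delta_*(u)=a+bu-\tfrac12u^2v_*(u),\qquad\beta_*=\frac{e^Ta}{1+\Psi(a,b)}.$$

*The unique optimal kernel vector is $W_*=\beta_*\Sigma^{-1}\delta_*$, and $B(W_*)=\beta_*$.*

(ii) *We have $\mathcal R\le\mathcal R_0$, with equality if and only if $\mathcal C$ contains the vector $v^\circ=L\Sigma e/\sigma^2$.*

**Proof of Theorem 3.** (i) Since $\mathcal C$ contains a ball about zero, the integrand of $\Psi$ vanishes for large $|u|$, locally uniformly in $(a,b)$. The squared distance to a closed convex set is convex and continuously differentiable, so $\Psi$ is too.

Since $\mathcal C$ is bounded, $\Psi\ge\frac12\int_0^A\|a+bu\|^2du-C_A$ for every $A$. The least eigenvalue of $\int_0^A(1,u)^T(1,u)\,du$ tends to infinity with $A$. Hence the ratio in (9) tends to zero as $|a|+|b|\to\infty$, and has a positive maximum.

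For $u\ne0$, $v_*(u)$ is the $\|\cdot\|$-projection of $2(a+bu)/u^2$ on $\mathcal C$. It is bounded, and locally Lipschitz away from zero. Thus $\delta_*$ is continuous with compact support. The gradients of $\Psi$ in $a$ and $b$ are $2\Sigma^{-1}\int\delta_*$ and $2\Sigma^{-1}\int u\delta_*$. The first-order conditions in (9) are therefore $\int W_*=e$ and $\int uW_*=0$.

The projection inequality $(v-v_*)^T\Sigma^{-1}\delta_*\le0$, valid for all $v\in\mathcal C$, gives

$$L(W_*(u))=W_*(u)^Tv_*(u),\qquad u\ne0.\tag{10}$$

Consequently

$$B(W_*)=\int W_*^T(a+bu-\delta_*)\,du=e^Ta-\beta_*\Psi=\beta_*,\qquad V(W_*)=\beta_*^2\Psi.$$

So $W_*$ achieves the right side of (9). For any kernel vector $W$, the Cauchy–Schwarz inequality gives

$$e^Ta=\int W^T(\delta_*+\tfrac12u^2v_*)\,du\le\{V(W)\Psi\}^{1/2}+B(W)\le\{B(W)^2+V(W)\}^{1/2}(1+\Psi)^{1/2}.$$

Thus $W_*$ is optimal. It is unique because $B^2$ is convex and $V$ is strictly convex.

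(ii) Clearly $\mathcal R\le\mathcal R_0$. Part (i) with $J=1$ shows that $\mathcal R_0$ is attained at some $K_0e$.

Suppose $v^\circ\in\mathcal C$. Given $W$, put $\tilde K=W^T\Sigma e/\sigma^2$. Then $\tilde Ke$ is a kernel vector, $L(W)\ge|W^Tv^\circ|=L|\tilde K|$, and $W^T\Sigma W\ge\sigma^2\tilde K^2$. Hence $\mathcal R\ge\mathcal R_0$.

Conversely, suppose $\mathcal R=\mathcal R_0$. Uniqueness gives $W_*=K_0e$, so every $\delta_*(u)$ is a multiple of $v^\circ$. Let $\Pi$ be a linear projection whose null space is spanned by $v^\circ$. Then

$$\Pi a+u\Pi b=\tfrac12u^2\Pi v_*(u).$$

Letting $u\downarrow0$ gives $\Pi a=\Pi b=0$. Hence $v_*(u)$ is a multiple of $v^\circ$ for every $u\ne0$. At a point $u\ne0$ with $K_0(u)>0$, (10) gives $e^Tv_*(u)=L=e^Tv^\circ$. Therefore $v^\circ=v_*(u)\in\mathcal C$. ∎

The last theorem goes beyond linear second steps.

**Theorem 4.** *At interior and boundary points, for every $J\ge1$ and every $\mathcal C$ as above, the following hold.*

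(i) *Every sequence of estimators $T_n$ satisfies*

$$\liminf_n\,n^{4/5}\sup_{\mathcal P_n}E\{T_n-q_p(x)\}^2\ge0.8\,\mathcal R.$$

(ii) *Under (4), there is a two-step estimator $T_n$, nonlinear in the $\eta_i$ and with tuning constants depending on $L$ and $\sigma$, such that*

$$\limsup_n\,n^{4/5}\sup_{\mathcal P_n}E\{T_n-q_p(x)\}^2<\mathcal R_0.$$

**Proof of Theorem 4.** (i) In $\delta_*$, multiply $v_*$ by a Lipschitz cutoff with values in $[0,1]$ that vanishes near zero and equals one outside a small interval. The resulting $\delta$ satisfies the conditions of the lemma. It has $\delta(0)=a$, and $\int\|\delta\|^2$ is arbitrarily close to $\Psi(a,b)$. In model (5), $q_p(x)=Q(p)+\theta h^2e^Ta$.

Put $\psi_j=\phi_j/Q'$ and $U=Q^{-1}(Y)$, which is uniform and independent of $X$ when $\theta=0$. Given $X=x+hu$, the distribution function of $U$ is $H(s,\cdot)$, where $s=\theta h^2\delta(u)$ and

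$$Q(H(s,t))+\sum_js_j\phi_j(H(s,t))=Q(t).$$

By the implicit function theorem, $H$ is smooth and $\partial_tH=1-\sum_js_j\psi_j'(t)+O(|s|^2)$ uniformly in $t$.

The likelihood ratio of one observation is therefore $1-\theta h^2\sum_j\delta_j(u)\psi_j'(U)$ plus a remainder. Under $\theta=0$ this remainder has mean zero. It is $O(h^4)$ and vanishes outside an event of probability $O(h)$. Since $nh^5=1$, expanding the logarithm shows that the log likelihood ratio of the sample is $\theta Z_n-\theta^2\mathcal I/2+o_P(1)$, where $Z_n\to N(0,\mathcal I)$ in law and

$$\mathcal I=g(x_0)\int\int_0^1\Big\{\sum_j\delta_j(u)\psi_j'(t)\Big\}^2dt\,du.$$

Suppose $\psi_j$ were piecewise linear, with value $1/\lambda_j$ at $\tau_j$ and zero at $0$, $1$ and the other levels. The inner integral would then be $y^T\Gamma^{-1}y$ with $y_j=\delta_j(u)/\lambda_j$, and $\mathcal I$ would equal $\int\|\delta\|^2$. Admissible $\psi_j$ approximate these functions, with derivatives converging in $L^2$, after modification on short intervals around the knots. Thus $\mathcal I$ can be made arbitrarily close to $\Psi(a,b)$.

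We now use two published results. By the asymptotic minimax theorem (Le Cam (1986, Chapter 7)), the likelihood expansion implies that the lower limit of the minimax quadratic risk for $\theta\in[-1,1]$ is at least that for one $N(\theta,1/\mathcal I)$ observation. By Donoho, Liu and MacGibbon (1990), the latter is at least $0.8$ times the linear minimax risk $1/(1+\mathcal I)$. Multiplying by $(e^Ta)^2$ and using (9) proves (i).

(ii) Put $\beta_0=B(K_0e)$ and $V_0=V(K_0e)$. By Theorem 3 with $J=1$, $K_0$ is positive on some interval $[0,u_0]$, and there it equals $\beta_0\sigma^{-2}(a+bu-Lu^2/2)$ for scalars $a,b$. Choose a continuous $K_1$, supported in $(0,u_0)$, with

$$\int K_1=\int uK_1=0,\qquad L\int u^2K_1=\pi.$$

Then $\sigma^2\int K_0K_1=-\pi\beta_0/2$. For a small $\epsilon>0$ define

$$Z=h^{-2}\{\tilde q_{(K_0+K_1)e}(x)-\tilde q_{K_0e}(x)\},\qquad T_n=\tilde q_{K_0e}(x)-\epsilon h^2\sin Z,$$

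and write $T=h^{-2}\{\tilde q_{K_0e}(x)-q_p(x)\}$.

Take any sequence of distributions in $\mathcal P_n$ and designs in $E_n$. By the proof of Theorem 2, along a subsequence $(T,Z)$ has a normal limit with some mean $(\beta,\mu)$, and $ET^2\to\beta^2+V_0$. The limiting covariance is $-\pi\beta_0/2$, and $Z$ has limiting variance $s^2=\sigma^2\int K_1^2$.

In (8) we have $|e^Tv_i|\le L$, and $|K_1|\le CK_0$ on the support of $K_1$. Comparing the sums term by term gives

$$|\beta|\le\beta_0,\qquad|\mu-\pi/2|\le C(\beta_0-\beta),\qquad|\mu+\pi/2|\le C(\beta_0+\beta).$$

The variables $T\sin Z$ are uniformly integrable. By Gaussian integration by parts, the limiting normalized risk of $T_n$ is at most

$$\beta^2+V_0-2\epsilon\exp(-s^2/2)\big\{\beta\sin\mu-\tfrac12\pi\beta_0\cos\mu\big\}+\epsilon^2.$$

The expression in braces is bounded, and tends to $\beta_0$ as $|\beta|\to\beta_0$. Choose $\kappa\in(0,\beta_0)$ so that it is at least $\beta_0/2$ when $|\beta|\ge\beta_0-\kappa$. In that range the risk is at most $\mathcal R_0-\epsilon\beta_0\exp(-s^2/2)+\epsilon^2$. Outside it, the risk is at most $\mathcal R_0-\kappa\beta_0+C\epsilon$. Both bounds are below $\mathcal R_0$ for small $\epsilon$. ∎

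**Remark 1.** With $W=K^*e$, Theorem 2(i) gives (1) for a symmetric $K$ at interior points, and it gives the boundary formula of Yu (1999). The factor $g(x)$, absent from his printed variances, must be included.

**Remark 2.** Yu's Remark 3 requires only $k\to\infty$ and $n-k\to\infty$, which is not enough. Let $Y$ be standard exponential and independent of $X$, with $p=1/2$, $k=2r-1$ and rank $r$. The weights sum to one, so the conditional bias is $\sum_{l=r}^{2r-1}l^{-1}-\log2\sim1/(2k)$, although $q_p''=0$. The first condition in (4) therefore cannot be weakened in general.

**Remark 3.** We do not determine the exact minimax constant over all estimators. Theorems 2–4 place it between $0.8\,\mathcal R$ and $\mathcal R$, and strictly below $\mathcal R_0$. The same factor 0.8 appears for mean regression in Fan (1993).

## 4. Bandwidth Selection and Examples

At an interior point with $J=1$, $\Psi$ is even and convex in $b$, so we may take $b=0$ in (9). Then $K_0$ is an Epanechnikov kernel, and optimizing its width gives

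$$\mathcal R_0=\tfrac34\,15^{-1/5}L^{2/5}\sigma^{8/5}.$$

### 4.1. Rules with several bandwidths

An explicit rule comes from splitting the target into uncorrelated parts, each with its own bandwidth. Suppose $e=\sum_id_i$, where $d_i\ne0$ and $d_i^T\Sigma d_l=0$ for $i\ne l$. Put

$$L_i=L(d_i),\qquad\sigma_i^2=d_i^T\Sigma d_i,\qquad S=\sum_iL_i^{1/3}\sigma_i^{4/3}.$$

Let $K_{(i)}$ be the Epanechnikov kernel with half-width $\ell_i=(15/S)^{1/5}(\sigma_i^2/L_i)^{1/3}$. At an interior point, $W=\sum_iK_{(i)}d_i$ has

$$B(W)\le\tfrac1{10}\sum_iL_i\ell_i^2,\qquad V(W)=\tfrac35\sum_i\sigma_i^2/\ell_i.$$

Substituting the $\ell_i$ gives

$$\frac{\mathcal R}{\mathcal R_0}\le\frac{B(W)^2+V(W)}{\mathcal R_0}\le\Big\{\sum_i\Big(\frac{L_i}{L}\Big)^{1/3}\Big(\frac{\sigma_i^2}{\sigma^2}\Big)^{2/3}\Big\}^{6/5}.\tag{11}$$

One may instead add separate local linear fits to the series $d_i^T\eta_1,\dots,d_i^T\eta_m$, with bandwidths $\ell_ih$. The resulting weights also satisfy (7), so the limiting risk is the same.

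For the three levels $p-\omega,\,p,\,p+\omega$, take

$$d_2=\tfrac12\lambda_2(1/\lambda_1,\,0,\,1/\lambda_3)^T,\qquad d_1=e-d_2.$$

Since $\Gamma(-\frac12,1,-\frac12)^T=(0,\omega/2,0)^T$, these parts are uncorrelated, and

$$\sigma_1^2=\alpha\sigma^2,\qquad\sigma_2^2=(1-\alpha)\sigma^2,\qquad\alpha=\frac{\omega}{2p(1-p)}.\tag{12}$$

The dependence of the kernel on $g$ and the $\lambda_j$ can be removed.

**Corollary.** *Assume (4), and let $\mathcal C$, $M$ and $\epsilon>0$ be given. There is an estimator, constructed without knowledge of $g$ or the $\lambda_j$, whose worst-case constant over $\mathcal P_n$ is at most $(1+\epsilon)\mathcal R$ whenever $g(x_0)\in[1/M,M]$.*

**Proof.** Set aside $\lceil n/\log n\rceil$ of the unsorted observations, and consider those with covariates in $[x,x+h]$. Their proportion, divided by $h$, is consistent for $g(x_0)$. By (C2), their sample quantiles at levels near $\tau_j$ are within $O_P(h)$ of $q_\tau(x_0)$. Difference quotients with step $1/\log n$ are therefore consistent for the $\lambda_j$, uniformly over the class.

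The possible matrices $\Sigma$ form a compact set of positive definite matrices. Take a fine finite net of this set, and let $\Sigma'$ be the net point nearest the estimate. Apply (2) to the remaining data, with the kernel vector that is optimal for $\Sigma'$. The proof of Theorem 2 is unchanged when the sample size is $n\{1+o(1)\}$.

For any prescribed $\epsilon'$, a fine enough net gives $(1-\epsilon')\Sigma\le\Sigma'\le(1+\epsilon')\Sigma$ with probability tending to one. On that event the selected kernel has constant at most $\mathcal R(1+\epsilon')/(1-\epsilon')$. The complement is negligible, because the two samples are independent and each of the finitely many kernels has bounded normalized risk. ∎

The body $\mathcal C$ must still be supplied, just as $L$ must be for a single level.

### 4.2. A comparison with single-level smoothing

(i) *A common curvature bound.* Let $\mathcal C=[-L,L]^J$. This follows from the Hölder condition of order two in Guerre and Sabbah (2012), and it places no link between the curvatures at different levels. The entries of $v^\circ/L$ are

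$$\frac{\lambda_j(1-\tau_j)}{\lambda(p,x_0)(1-p)}\quad(\tau_j\ge p),\qquad\frac{\lambda_j\tau_j}{\lambda(p,x_0)\,p}\quad(\tau_j\le p).$$

By Theorem 3, $\mathcal R<\mathcal R_0$ if and only if the hazard $f/(1-F)$ at some higher level, or the reversed hazard $f/F$ at some lower level, is smaller than at level $p$. This never happens for a log-concave density. For lognormal, Student and Pareto laws the hazard tends to zero, so one sufficiently high extra level gives a strict gain for any $p$.

The gain has no upper bound. In the three-level rule put $\nu=\frac12\lambda_2(1/\lambda_1+1/\lambda_3)$. Then $L_1=(1+\nu)L$ and $L_2=\nu L$, so at interior points (11) and (12) give

$$\mathcal R/\mathcal R_0\le\{(1+\nu)^{1/3}\alpha^{2/3}+\nu^{1/3}\}^{6/5}.$$

This is arbitrarily small when $\omega$ is small and the density is much higher at level $p$ than at its two neighbours.

(ii) *Curvature that is smooth in the level.* Use three levels, a constant $A>0$, and

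$$\mathcal C=\{v\in[-L,L]^3:\ |v_3-v_1|\le A\omega,\ |v_1-2v_2+v_3|\le A\omega^2\}.$$

Condition (C3) holds if $q_\tau''(z)$ is bounded by $L$ and its first two $\tau$-derivatives are bounded by $A/2$ near $p$. For suitable $L$ and $A$, this covers smooth location-scale and Box–Cox models without assuming either form.

Suppose $\lambda(\cdot,x_0)$ is differentiable at $p$. For $v\in\mathcal C$,

$$-2d_1^Tv=(v_1-2v_2+v_3)+v_1(\lambda_2/\lambda_1-1)+v_3(\lambda_2/\lambda_3-1)=o(\omega)$$

uniformly as $\omega\to0$. Thus $L_1=o(\omega)$ and $L_2\le L+L_1$. At interior points (11) and (12) give

$$\mathcal R/\mathcal R_0\le1-\frac{2\omega}{5p(1-p)}+o(\omega).$$

Every sufficiently small fixed $\omega$ therefore lowers the leading constant, whatever the tails. The criterion in Theorem 3(ii) does not involve $D$, so the improvement is strict at boundary points as well.

(iii) *Normal centile charts.* Take the levels $0.03,0.1,0.25,0.5,0.75,0.9,0.97$ used in Yu (1999), with a normal conditional law at an interior point $x_0$. Suppose $\mathcal C$ lies within distance $\kappa$ of the column space of a matrix $A$. For location curvature, $A$ is a column of ones. For location-scale curvature it also has the column $(\Phi^{-1}(\tau_j))_j$. Take the generalized least squares weights

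$$d_1=\Sigma^{-1}A(A^T\Sigma^{-1}A)^{-1}A^Te,\qquad d_2=e-d_1.$$

The parts are uncorrelated, $L_2=O(\kappa)$ and $L_1=L+O(\kappa)$. With $L$ fixed, the bound (11) tends to $(\sigma_1/\sigma)^{8/5}$ as $\kappa\to0$. At unit scale, $g(x_0)\sigma_1^2\approx1.040$ in the location case and $1.040+0.578\,\Phi^{-1}(p)^2$ in the location-scale case.

Table 1. Limiting upper bound on $\mathcal R/\mathcal R_0$ as $\kappa\to0$, to two decimals.

| curvature | $p=0.5$ | $p=0.75$ | $p=0.9$ | $p=0.97$ |
|---|---|---|---|---|
| location | 0.72 | 0.63 | 0.44 | 0.24 |
| location-scale | 0.72 | 0.75 | 0.74 | 0.57 |

These limits are the familiar gains from pooling quantiles in location and location-scale models, and (11) shows how they persist under departures from those models. Every entry is below 0.8. By Theorem 4(i) with $J=1$, no estimator can guarantee such a risk from a curvature bound on $q_p$ alone. All of these comparisons are asymptotic; we have not studied finite-sample performance.
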